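# Sparse representations of cartoon-like cylindrical data: a counterexample, and a short proof for a modified frame

Claude

*Autonomous unpublished manuscript*

**Abstract** Easley, Guo, Labate and Pahari stated that the $N$ largest terms in the cylindrical shearlet expansion of a cylindrical cartoon-like function leave a squared error $O(N^{-2}(\ln N)^3)$. We show that this statement is false. For the indicator of a disc times a smooth function of the third variable, any $N$ terms of the expansion leave a squared error of at least $cN^{-2/3}$, and $N^{-2/3}$ is the exact worst-case rate for their frame. We then prove the stated rate for a modified Parseval frame, in which the scale of the third variable is independent of the scale in the plane. Our upper bounds are uniform when the $C^2$ norms of the data are bounded and the radius function of the edge is bounded below. The core of the argument is a short derivation of the planar shearlet estimate from Green's formula and one integration by parts along the edge.

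## 1 Introduction

Directional multiscale systems owe much of their reputation to one estimate. If a compactly supported function on the plane is $C^2$ away from a $C^2$ curve, then its $N$ largest terms approximate it with squared error $O(N^{-2}(\ln N)^3)$. This was proved for curvelets by Candès and Donoho [3], for band-limited shearlets by Guo and Labate [7], and for compactly supported shearlets by Kutyniok and Lim [12]. The exponent $2$ is the benchmark identified by Donoho [4]. In three dimensions, with discontinuities on a general $C^2$ surface, shearlets give $N^{-1}$ up to logarithms [9].

Easley, Guo, Labate and Pahari [5] considered three-dimensional data whose edges do not move with the third variable, as a model for video and hyperspectral images. Building on [1], they defined a Parseval frame of cylindrical shearlets. Their main result, Theorems 2 and 3 of [5], asserts that this frame recovers the planar rate on such data.

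**That result is false, so it has no proof, simpler or otherwise.** We prove the following in its place, for the class of [5] with the normalizations given in Sec. 3.

- One function in the class has squared error at least $cN^{-2/3}$, whichever $N$ terms of its expansion are kept (Theorem 2).
- The frame of [5] achieves $CN^{-2/3}$ on the whole class (Theorem 3).
- Both estimates asserted in [5] hold, with the same exponents and logarithms, for a modified frame built from the same windows (Theorem 4).

The cause of the failure is easy to describe informally. At scale $j$, the frame of [5] samples the third variable with step $4^{-j}$, however smooth the data are in that variable. Each of the roughly $2^j$ large planar coefficients is therefore spread over $4^j$ coefficients. An error of $4^{-j}$ then costs $2^{3j}$ terms rather than $2^j$. The modified frame avoids this by multiplying planar shearlets by wavelets of all scales in the third variable. Such products are a familiar device; see [14] for the analogue with planar wavelets.

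The real work in Theorem 4 is the planar estimate, which we prove from scratch. The proofs in [3, 6, 7] localize the function to dyadic squares and study the Fourier transforms of the resulting edge fragments through the Radon transform. The proof in [12] avoids the Radon transform by using compact supports, and it splits into cases according to how the edge is written as a graph. We need none of these steps. Green's formula splits each coefficient into an area integral and a line integral. Hölder's inequality handles the first. A single integration by parts, valid for all orientations at once, handles the second.

Several ingredients come from earlier work. Passing to a line integral is classical for Fourier transforms of sets [11], and Guo and Labate used it for shearlet edge detection [8]. Our final count, which weighs cubic decay in the shear against a linearly growing number of positions, is the one in [7, 12]. The planar frame is essentially that of [10]. Schäfer [13] used the disc and Bessel asymptotics to bound thresholding rates of $\alpha$-curvelets from below, and our counterexample is in the same spirit.

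Sec. 2 defines the two frames. Sec. 3 states the results and proves Theorems 2 and 4. Theorem 3 is proved in Appendix A.

## 2 Cylindrical shearlets

We write $x=(x',x_3)$ with $x'\in\mathbb R^2$ and regard frequencies as row vectors. We set $\hat f(\xi)=\int f(x)e^{-2\pi i\xi x}dx$, denote the inverse transform of $m$ by $\check m$, and put $\langle y\rangle=1+|y|$.

The windows are those of [5]. Let $\hat\phi$ be smooth, with $0\le\hat\phi\le1$, equal to $1$ on $[-\frac1{16},\frac1{16}]^3$ and to $0$ outside $[-\frac18,\frac18]^3$. Assume that $w(\xi)=(\hat\phi^2(\xi/4)-\hat\phi^2(\xi))^{1/2}$ is smooth. Then $w$ vanishes unless $\frac1{16}<|\xi|_\infty<\frac12$, and

$$\hat\phi^2(\xi)+\sum_{j\ge0}w^2(4^{-j}\xi)=1. \tag{1}$$

Let $v$ be smooth and supported in $[-1,1]$, with $\sum_{\ell\in\mathbb Z}|v(\cdot-\ell)|^2=1$. We take $v\ge0$, so that $1-v=(1-v^2)/(1+v)$ vanishes to infinite order at $0$. The sign condition is not needed for Theorems 1 and 2.

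At scale $j\ge0$ there are $2^{j+2}$ directions,

$$\Omega_j=\{(1,\ell):|\ell|\le2^j\}\cup\{(2,\ell):|\ell|<2^j\}.$$

For $\omega=(1,\ell)$ put

$$V_{j,\omega}(\xi')=v\Big(2^j\frac{\xi_2}{\xi_1}-\ell\Big),\qquad M_{j,\omega}=\begin{pmatrix}4^j&2^j\ell\\0&2^j\end{pmatrix},$$

with two exceptions. For the boundary directions $\ell=\pm2^j$, the window is $v(2^j\xi_1/\xi_2-\ell)$ where $|\xi_2|>|\xi_1|$. For $j=0$, every $M_{0,\omega}$ is the identity. For $\omega=(2,\ell)$, exchange the two coordinates. Then $\sum_{\omega\in\Omega_j}|V_{j,\omega}|^2=1$ away from the origin.

**Definition 1** The *cylindrical shearlet system* $\Psi=\{\psi_\mu\}$ consists of the functions $\phi(\cdot-k)$, $k\in\mathbb Z^3$, to which we assign the scale $j=-1$, and the functions

$$\hat\psi_{j,\omega,k}(\xi)=2^{-5j/2}\,w(4^{-j}\xi)\,V_{j,\omega}(\xi')\,e^{-2\pi i(\xi'M_{j,\omega}^{-1}k'+4^{-j}\xi_3k_3)}, \tag{2}$$

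where $j\ge0$, $\omega\in\Omega_j$ and $k\in\mathbb Z^3$. For boundary directions with $j\ge1$, the index $k$ runs over $\frac12\mathbb Z^3$ instead, and (2) is multiplied by $2^{-3/2}$.

This is the system (7) of [5], with $k$ replaced by $-k$.

**Definition 2** Let $\{\sigma_\lambda\}\subset L^2(\mathbb R^2)$ and $\{e_\nu\}\subset L^2(\mathbb R)$ consist of the functions

$$\hat\sigma_{-1,k}(\xi')=\hat\phi(\xi',0)e^{-2\pi i\xi'k},\qquad \hat\sigma_{j,\omega,k}(\xi')=2^{-3j/2}w(4^{-j}\xi',0)V_{j,\omega}(\xi')e^{-2\pi i\xi'M_{j,\omega}^{-1}k},$$

$$\hat e_{-1,p}(\xi_3)=\hat\phi(0,0,\xi_3)e^{-2\pi i\xi_3p},\qquad \hat e_{n,p}(\xi_3)=2^{-n}w(0,0,4^{-n}\xi_3)e^{-2\pi i4^{-n}\xi_3p},$$

where $j,n\ge0$, $\omega\in\Omega_j$, $k\in\mathbb Z^2$ and $p\in\mathbb Z$. The *separable cylindrical shearlet system* is $\Psi^{\rm sep}=\{\sigma_\lambda(x')e_\nu(x_3)\}$.

Both systems are simpler in rescaled coordinates. Let $j\ge1$, $\omega=(1,\ell)$, $\xi'=\eta'M_{j,\omega}$ and $\xi_3=4^j\eta_3$. The window $w(4^{-j}\xi)V_{j,\omega}(\xi')$ becomes the *symbol*

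$$m_{j,\ell}(\eta)=w\big(\eta_1,\,2^{-j}(\ell\eta_1+\eta_2),\,\eta_3\big)\,v_{j,\ell}(\eta_2/\eta_1). \tag{3}$$

Here $v_{j,\ell}(r)=v(r)$, except that $v_{j,\ell}(r)=v\big(-r/(1+2^{-j}|r|)\big)$ when $|\ell|=2^j$ and $\ell r>0$. These functions are supported in $[-2,2]$. They are smooth, uniformly in $j$ and $\ell$, because $1-v$ is flat at $0$.

Where $v_{j,\ell}(\eta_2/\eta_1)\ne0$, we have $|\eta_2/\eta_1|\le\max(1,|\xi_2/\xi_1|)\le2$, and hence

$$|\eta'|_\infty\le4^{-j}|\xi'|_\infty\le2|\eta_1|.$$

Thus $m_{j,\ell}$ vanishes outside $[-\frac12,\frac12]^3$. For $|\eta_3|\le\frac1{16}$ it also vanishes unless $\eta'$ lies in

$$K=\{\eta':\tfrac1{32}\le|\eta_1|\le\tfrac12,\ |\eta_2|\le\tfrac12\},$$

so its derivatives on that slab are bounded uniformly in $j$ and $\ell$. The symbols are singular on the axis $\eta'=0$, contrary to the smoothness assertion in [5, Theorem 1]. The elements of $\Psi^{\rm sep}$ are Schwartz functions, since $w(\cdot,0)$ vanishes near the origin.

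**Theorem 1** *Both $\Psi$ and $\Psi^{\rm sep}$ are Parseval frames for $L^2(\mathbb R^3)$.*

*Proof.* Let $m$ be bounded and vanish outside $[-\frac12,\frac12]^d$, and let $M$ be invertible. Parseval's identity for Fourier series gives

$$\sum_{k\in\mathbb Z^d}\big|\big\langle F,|\det M|^{1/2}\check m(M\cdot-k)\big\rangle\big|^2=\int|\hat F(\xi)|^2\,|m(\xi M^{-1})|^2\,d\xi. \tag{4}$$

Apply this to each scale and direction, treating the eight cosets of $\mathbb Z^3$ in $\frac12\mathbb Z^3$ separately, and sum using (1). This shows that $\Psi$, $\{\sigma_\lambda\}$ and $\{e_\nu\}$ are Parseval frames. A tensor product of Parseval frames is a Parseval frame. $\square$

## 3 Main results

As in [5], $STAR^2(Z)$ consists of the sets $B\subset[0,1]^2$ bounded by a translate of a curve

$$\beta(t)=\rho(t)(\cos t,\sin t),\qquad |\rho''|\le Z,\quad \rho\le\rho_0<1,$$

where $\rho$ is $C^2$ and $2\pi$-periodic. The class $\mathcal C^2(Z)$ consists of the functions

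$$f(x)=h_0(x')g_0(x_3)+h_1(x')\chi_B(x')g_1(x_3), \tag{5}$$

where $B\in STAR^2(Z)$, the $h_i\in C^2(\mathbb R^2)$ are supported in $[0,1]^2$, and the $g_i\in C^2(\mathbb R)$ are supported in $[-1,1]$.

We add two normalizations that are not written out in [5]. First, the $C^2$ norms of the $h_i$ and $g_i$ are at most $1$. Second, $\rho\ge\rho_*$ for a fixed $0<\rho_*<\min(\rho_0,\frac12)$, which makes $\partial B$ a regular curve of bounded curvature. Constants $c,C>0$ in the upper bounds depend only on $Z$, $\rho_*$ and the windows.

Absorbing the translation into $\beta$, we have

$$c\le|\beta'|\le C,\qquad|\beta''|\le C. \tag{6}$$

We use nothing else about the shape of $B$. The upper bounds therefore hold for any $B\subset[0,1]^2$ bounded by a regular simple closed $C^2$ curve, with constants depending on (6).

### 3.1 Main theorems

For either frame, let $|s(f)|_{(N)}$ be the $N$-th largest modulus of a coefficient of $f$. Let $f_N$ be the sum of the $N$ terms of the expansion with the largest coefficients. The synthesis operator of a Parseval frame has norm at most $1$, so

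$$\|f-f_N\|_2^2\le\sum_{n>N}|s(f)|_{(n)}^2. \tag{7}$$

**Theorem 2** *Let $B$ be the disc with centre $(\frac12,\frac12)$ and radius $\rho_*$. Let $g\ne0$ be smooth and supported in $[-1,1]$, and put $f(x)=\chi_B(x')g(x_3)$. There is $c=c(f)>0$ such that, for every $N\ge1$ and every set $\Lambda$ of at most $N$ indices of $\Psi$,*

$$\Big\|f-\sum_{\mu\in\Lambda}\langle f,\psi_\mu\rangle\psi_\mu\Big\|_2^2\ge cN^{-2/3}.$$

A positive multiple of this $f$ belongs to $\mathcal C^2(Z)$ for every $Z>0$: take $h_0=0$ and $h_1$ constant on $B$. So Theorem 3 of [5] fails. By (7), so does Theorem 2 of [5], which asserts $|s(f)|_{(N)}\le CN^{-3/2}(\ln N)^{3/2}$. The same example contradicts Theorems 3 and 4 in the May 2024 preprint [2], which state these estimates for $\Psi$ on a class of videos that contains it.

**Theorem 3** *For the frame $\Psi$, every $f\in\mathcal C^2(Z)$ and every $N\ge1$,*

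$$|s(f)|_{(N)}\le CN^{-5/6},\qquad\|f-f_N\|_2^2\le CN^{-2/3}.$$

*For the function in Theorem 2, both inequalities can be reversed with a smaller constant.*

**Theorem 4** *For the frame $\Psi^{\rm sep}$, every $f\in\mathcal C^2(Z)$ and every $N\ge2$,*

$$|s(f)|_{(N)}\le CN^{-3/2}(\ln N)^{3/2},\qquad\|f-f_N\|_2^2\le CN^{-2}(\ln N)^3.$$

### 3.2 The counterexample

*Proof of Theorem 2.* We have $|\hat\chi_B(\xi')|=\rho_*|J_1(2\pi\rho_*|\xi'|)|/|\xi'|$, where the Bessel function satisfies

$$J_1(s)=\Big(\frac2{\pi s}\Big)^{1/2}\cos\Big(s-\frac{3\pi}4\Big)+O(s^{-3/2}),\qquad s\to\infty;$$

see [15, Chapter IV]. Consequently

$$|\hat\chi_B(\xi')|\le C|\xi'|^{-3/2},\qquad\int_{|\xi'|>R}|\hat\chi_B|^2\,d\xi'\ge cR^{-1}\quad(R\ge1). \tag{8}$$

On the support of (2), $\xi'$ lies in a double sector of aperture $O(2^{-j})$ and radius $4^j$. Hence

$$|\langle f,\psi_{j,\omega,k}\rangle|\le C2^{-5j/2}\,\|\hat g\|_1\,2^{-j}\int_0^{4^j}r^{-1/2}\,dr\le c_12^{-5j/2}.$$

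For an integer $j_0\ge0$, let $E=\{\xi:|\xi'|>4^{j_0}\}$. By (8), $\|\hat f\|_{L^2(E)}\ge c_22^{-j_0}$.

Write $f_\Lambda$ for the sum in the theorem. Frame elements of scale at most $j_0$ have Fourier transforms that vanish on $E$. The remaining terms of $f_\Lambda$ have at most $N$ coefficients, each bounded by $c_12^{-5j_0/2}$. Since synthesis has norm at most $1$,

$$\|f-f_\Lambda\|_2\ge\|\hat f\|_{L^2(E)}-\|\hat f_\Lambda\|_{L^2(E)}\ge c_22^{-j_0}-c_1N^{1/2}2^{-5j_0/2}.$$

Take the least $j_0\ge0$ with $2^{3j_0}\ge(2c_1/c_2)^2N$. The right side is then at least $\frac12c_22^{-j_0}\ge cN^{-1/3}$. $\square$

The argument in [5] breaks at its Lemmas 3 and 5. They apply $2^{4j}\partial^2/\partial\xi_3^2$ to a product containing $\hat g(\xi_3)$. This factor does not depend on $j$, so its derivatives do nothing to offset $2^{4j}$.

### 3.3 Arguments and constructions

We now work in the plane, with $h=h_0+h_1\chi_B$ and $h_0,h_1,B$ as in (5). Exchanging the coordinates preserves this class, so it suffices to consider the directions $(1,\ell)$. Fix $j\ge1$ and write $M_\ell=M_{j,(1,\ell)}$.

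Call a family $(m_\ell)_{|\ell|\le2^j}$ of smooth functions *admissible* if each $m_\ell$ is supported in $K$ and $\|m_\ell\|_{C^8}\le1$. For any smooth $m$ supported in $K$, integration by parts gives

$$|\check m(y)|\le C\|m\|_{C^8}\langle y\rangle^{-8}. \tag{9}$$

For an admissible family and $r=0,1,2$, put

$$m_\ell^{[r]}(\eta)=(2\pi i\eta_1)^{-r}m_\ell(\eta),\qquad\sigma^{[r]}_{\ell,k}(x)=2^{3j/2}\big(m_\ell^{[r]}\big)^\vee(M_\ell x-k).$$

The $m_\ell^{[r]}$ have bounded $C^8$ norms, and $\partial_1\sigma^{[r+1]}_{\ell,k}=4^j\sigma^{[r]}_{\ell,k}$. We integrate by parts twice in $x_1$, using Green's formula $\int_B\partial_1F\,dx=\oint_{\partial B}F\,dx_2$. This gives

$$\langle h,\sigma^{[0]}_{\ell,k}\rangle=a_{\ell,k}+b_{\ell,k},$$

where

$$a_{\ell,k}=2^{-4j}\langle H,\sigma^{[2]}_{\ell,k}\rangle,\qquad H=\partial_1^2h_0+\chi_B\,\partial_1^2h_1, \tag{10}$$

$$b_{\ell,k}=2^{-2j}\oint_{\partial B}h_1\,\overline{\sigma^{[1]}_{\ell,k}}\,dx_2-2^{-4j}\oint_{\partial B}\partial_1h_1\,\overline{\sigma^{[2]}_{\ell,k}}\,dx_2. \tag{11}$$

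The following two propositions hold uniformly in $j$ and in the admissible family.

**Proposition 1** *For every $\epsilon>0$, $\#\{(\ell,k):|b_{\ell,k}|>\epsilon\}\le C\epsilon^{-2/3}$.*

**Proposition 2** *We have $\sum_{\ell,k}|a_{\ell,k}|^{2/3}\le C$.*

We first draw their consequences.

**Corollary 1** *The numbers $s_{\ell,k}=\langle h,\sigma^{[0]}_{\ell,k}\rangle$ satisfy*

$$|s_{\ell,k}|\le C2^{-3j/2},\qquad\#\{(\ell,k):|s_{\ell,k}|>\epsilon\}\le C\epsilon^{-2/3},\qquad\sum_{\ell,k}|s_{\ell,k}|\le C2^{-j/2}.$$

*Proof.* The first bound holds because $h$ is bounded and $\|\sigma^{[0]}_{\ell,k}\|_1\le C2^{-3j/2}$. The second follows from the two propositions. The third follows by integrating the second over $0<\epsilon<C2^{-3j/2}$. $\square$

*Proof of Theorem 4.* By Sec. 2, the symbols $m_{j,\ell}(\cdot,0)$ of the $\sigma_\lambda$ are admissible after division by a fixed constant. By Corollary 1, at most $C\ln(2+1/\epsilon)$ scales $j\ge1$ contain a coefficient larger than $\epsilon$, and each contains at most $C\epsilon^{-2/3}$ of them. The elements with $j\le0$ are integer translates of five Schwartz functions. Their coefficients are $O(\langle k\rangle^{-4})$ and so lie in $\ell^{2/3}$. Therefore

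$$\#\{\lambda:|\langle h,\sigma_\lambda\rangle|>\epsilon\}\le C\epsilon^{-2/3}\ln(2+1/\epsilon),\qquad\epsilon>0. \tag{12}$$

Next let $g$ be $g_0$ or $g_1$, and put $d_\nu=\langle g,e_\nu\rangle$. Since $w$ vanishes near $0$, we can write $e_{n,p}(z)=2^nG''(4^nz-p)$ for $n\ge0$, with $G$ a fixed Schwartz function. Two integrations by parts give

$$|d_{n,p}|\le2^{-5n}\int_{-4^n}^{4^n}|G(y-p)|\,dy\le C2^{-5n}\big\langle\operatorname{dist}(p,[-4^n,4^n])\big\rangle^{-2}.$$

Thus $\sum_p|d_{n,p}|^{2/3}\le C2^{-4n/3}$. Also $|d_{-1,p}|\le C\langle p\rangle^{-2}$, so $\sum_\nu|d_\nu|^{2/3}\le C$.

The coefficients of $h(x')g(x_3)$ are $\langle h,\sigma_\lambda\rangle d_\nu$. Apply (12) with threshold $\epsilon/|d_\nu|$ for each nonzero $d_\nu$. The number of coefficients exceeding $\epsilon$ is at most

$$C\sum_\nu\Big(\frac{|d_\nu|}\epsilon\Big)^{2/3}\ln\Big(2+\frac{|d_\nu|}\epsilon\Big)\le C\epsilon^{-2/3}\ln(2+1/\epsilon).$$

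The same bound holds for $f$, which is a sum of two such products.

If $|s(f)|_{(N)}\le N^{-3/2}$, the first estimate of the theorem is clear. Otherwise, taking $\epsilon=\frac12|s(f)|_{(N)}$ gives $N\le C|s(f)|_{(N)}^{-2/3}\ln N$, which is that estimate. The second follows from (7). $\square$

### 3.4 Analysis of the edge integral

The mismatch between the shear $\ell$ and the tangent to the edge is measured by

$$u_\ell(t)=2^j\beta_1'(t)+\ell\beta_2'(t),\qquad U_\ell(t)=1+|u_\ell(t)|.$$

By (6) and the definition of $M_\ell$,

$$(M_\ell\beta)'=2^j(u_\ell,\beta_2'),\qquad U_\ell\le C2^j,\qquad|u_\ell'|\le C2^j. \tag{13}$$

**Lemma 1** *For all $\ell$ and $k$,*

$$|b_{\ell,k}|\le C2^{-j/2}\int_0^{2\pi}U_\ell(t)^{-2}\,\langle M_\ell\beta(t)-k\rangle^{-8}\,dt.$$

*Proof.* Write $y(t)=M_\ell\beta(t)-k$ and $U=U_\ell(t)$. By (9), the second term of (11) is at most $C2^{-5j/2}\int\langle y\rangle^{-8}dt$. This suffices, because $2^{-2j}\le CU^{-2}$.

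The complex conjugate of the first term of (11) is

$$2^{-j/2}\int_K m^{[1]}_\ell(\eta)\int_0^{2\pi}q(t)\,e^{2\pi i\eta y(t)}\,dt\,d\eta,\qquad q=\overline{h_1(\beta)}\,\beta_2', \tag{14}$$

and $|q|+|q'|\le C$. Put $D(t,\eta)=2\pi\big(\eta_1u_\ell(t)+\eta_2\beta_2'(t)\big)$. By (13), $\partial_te^{2\pi i\eta y}=i2^jD\,e^{2\pi i\eta y}$, so

$$e^{2\pi i\eta y}=\frac{1-i2^{-j}D\,\partial_t}{1+D^2}\,e^{2\pi i\eta y}.$$

Insert this in (14) and integrate by parts in $t$. The curve is closed, so there are no boundary terms. The effect is to replace $q$ by

$$Q=\big(q+i2^{-j}q'D\big)\frac1{1+D^2}+\big(i2^{-j}q\,\partial_tD\big)\frac{1-D^2}{(1+D^2)^2}.$$

By (13), the two factors in parentheses are affine functions of $\eta$ with bounded coefficients. The $r$-th derivative of each fraction with respect to $D$ is $O(\langle D\rangle^{-2-r})$. Moreover $D$ is linear in $\eta$ with $|\nabla_\eta D|\le CU$, and $\langle D\rangle\ge cU$ on $K$ because $|\eta_1|\ge\frac1{32}$ there. Hence every $\eta$-derivative of $Q$ of order at most $8$ is $O(U^{-2})$ on $K$.

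For each fixed $t$, apply (9) to the symbol $m_\ell^{[1]}Q(t,\cdot)$. The integral in $\eta$ is at most $CU^{-2}\langle y(t)\rangle^{-8}$, and the lemma follows. $\square$

### 3.5 Proof of Proposition 1

Divide $[0,2\pi]$ into $2^j$ equal intervals $I$, and let $U_{\ell,I}$ be the value of $U_\ell$ at the midpoint of $I$. By (13), $U_\ell$ varies by $O(1)$ on $I$. Since $U_\ell\ge1$, it is comparable to $U_{\ell,I}$ there.

For each $\ell$, divide $I$ into $\lceil U_{\ell,I}\rceil$ equal intervals $I'$. By (13) again, $M_\ell\beta$ stays within a bounded distance of a single point $y_{\ell,I'}$ on each $I'$. With $T=2^{-j/2}\epsilon^{-1/3}$, Lemma 1 gives

$$\frac{|b_{\ell,k}|}\epsilon\le C\sum_I\sum_{I'\subset I}\Big(\frac T{U_{\ell,I}}\Big)^3\langle y_{\ell,I'}-k\rangle^{-8}.$$

The function $\min(1,\cdot)$ is subadditive on $[0,\infty)$. Also, for $\tau>0$ and $y\in\mathbb R^2$,

$$\sum_k\min\big(1,\tau\langle y-k\rangle^{-8}\big)\le\min(\tau,\tau^{1/2})\sum_k\langle y-k\rangle^{-4}\le C\min(\tau,\tau^{1/2}).$$

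It follows that

$$\#\{(\ell,k):|b_{\ell,k}|>\epsilon\}\le\sum_{\ell,k}\min\Big(1,\frac{|b_{\ell,k}|}\epsilon\Big)\le C\sum_I\sum_\ell\min\big(T^3U_{\ell,I}^{-2},\,T^{3/2}U_{\ell,I}^{-1/2}\big). \tag{15}$$

Fix $I$ and $R\ge1$. We claim that at most $CR$ values of $\ell$ satisfy $U_{\ell,I}\le R$. If $|\beta_2'|\ge|\beta'|/4$ at the midpoint, the numbers $u_\ell$ form an arithmetic progression with step at least $c$ in modulus, and the claim follows. Otherwise $|u_\ell|\ge2^{j-1}|\beta'|$ for every $\ell$. Then either no $\ell$ qualifies or $2^j\le CR$, and the claim again follows.

So the $n$-th smallest of the numbers $U_{\ell,I}$ is at least $cn$. The inner sum in (15) is therefore at most

$$C\sum_{1\le n\le T}T^{3/2}n^{-1/2}+C\sum_{n>T}T^3n^{-2}\le CT^2.$$

This also holds for $T<1$, when the left side is $O(T^3)$. Summing over the $2^j$ intervals $I$ gives $C2^jT^2=C\epsilon^{-2/3}$. $\square$

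### 3.6 Proof of Proposition 2

The function $H$ in (10) is bounded and supported in $[0,1]^2$. The condition $\xi M_\ell^{-1}\in K$ forces $|2^j\xi_2/\xi_1-\ell|\le16$, so for each $\xi$ it holds for at most $33$ values of $\ell$. By (4),

$$\sum_{\ell,k}|a_{\ell,k}|^2\le C2^{-8j}.$$

Let $P=\{k\in\mathbb Z^2:|k_1|\le3\cdot4^j,\ |k_2|\le2\cdot2^j\}$. There are $O(2^{4j})$ pairs $(\ell,k)$ with $k\in P$, so Hölder's inequality gives

$$\sum_\ell\sum_{k\in P}|a_{\ell,k}|^{2/3}\le C(2^{-8j})^{1/3}(2^{4j})^{2/3}=C.$$

Now let $k\notin P$ and $x\in[0,1]^2$. Since $|(M_\ell x)_1|\le2\cdot4^j$ and $|(M_\ell x)_2|\le2^j$, the distance $\delta=|M_\ell x-k|$ is at least $2^j$. Hence $|k|\le\delta+3\cdot4^j\le4\delta^2$, and (9) gives $|a_{\ell,k}|\le C2^{-5j/2}|k|^{-4}$. Thus

$$\sum_\ell\sum_{k\notin P}|a_{\ell,k}|^{2/3}\le C2^j\,2^{-5j/3}\sum_{k\ne0}|k|^{-8/3}\le C.\qquad\square$$

This completes the proof of Theorem 4.

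## A Exact approximation rate of the original frame

We prove Theorem 3. The only new point is the singularity of the symbols (3) on the axis $\eta'=0$.

**Lemma 2** *Let $m$ vanish outside $[-\frac12,\frac12]^3$ and be smooth for $\eta'\ne0$. Suppose that $|\partial_{\eta'}^\alpha\partial_{\eta_3}^rm(\eta)|\le|\eta'|^{-|\alpha|}$ for $|\alpha|\le2$ and $r\le2$. Then, for every invertible matrix $M$ and every $F\in L^1(\mathbb R^3)$,*

$$\big\|\big(\langle F,\check m(M\cdot-k)\rangle\big)_{k\in\mathbb Z^3}\big\|_{\ell^{6/5}}\le C\|F\|_1.$$

*Proof.* Use a smooth dyadic partition of unity to write $m=\sum_{n\ge0}m_n$, where $m_n$ is supported in $2^{-n-1}\le|\eta'|\le2^{-n+1}$. The function $(1-4^{-n}\Delta_{\eta'})(1-\partial_{\eta_3}^2)m_n$ is uniformly bounded, and its support has volume $O(4^{-n})$. Hence

$$|\check m_n(y)|\le C4^{-n}\langle2^{-n}y'\rangle^{-2}\langle y_3\rangle^{-2}.$$

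So the $\ell^{6/5}$ norm of $(\check m_n(y-k))_k$ is at most $C4^{-n/6}$, uniformly in $y$. Sum over $n$ and apply Minkowski's integral inequality. $\square$

*Proof of Theorem 3.* We show that at most $C\epsilon^{-6/5}$ coefficients exceed $\epsilon$. This gives the first upper bound, and (7) gives the second. It suffices to treat $f(x)=h(x')g(x_3)$, with $h$ and $g$ as in Sec. 3.3.

For $j\le0$, Lemma 2 shows that the coefficients are bounded in $\ell^{6/5}$. For $j\ge1$, symmetry lets us consider only the directions $(1,\ell)$. We treat the eight cosets of $\mathbb Z^3$ in $\frac12\mathbb Z^3$ separately. Passing to a coset multiplies the symbol by one of eight fixed exponentials, which preserves all the bounds below.

Choose a smooth $\theta$ supported in $[-\frac1{16},\frac1{16}]$ and equal to $1$ on $[-\frac1{32},\frac1{32}]$. Split each symbol as

$$m_{j,\ell}=m_\ell^0+m_\ell^1,\qquad m_\ell^0(\eta)=\theta(\eta_3)\,m_{j,\ell}(\eta),$$

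and split the coefficients accordingly as $s^0_{j,\ell,k}+s^1_{j,\ell,k}$.

**The part near the plane $\eta_3=0$.** The symbols $m_\ell^0$ are uniformly smooth and supported in $K\times[-\frac1{16},\frac1{16}]$. Since $f$ is bounded, $|s^0_{j,\ell,k}|\le C2^{-5j/2}$. For $z\in\mathbb R$, the planar symbols

$$m_{\ell,z}(\eta')=\int m_\ell^0(\eta',\eta_3)e^{2\pi iz\eta_3}\,d\eta_3$$

are supported in $K$ and have $C^8$ norm at most $C\langle z\rangle^{-2}$. The corresponding part of $\psi_{j,(1,\ell),k}(x)$ is

$$2^j\cdot2^{3j/2}\,\check m_{\ell,\,4^jx_3-k_3}(M_\ell x'-k').$$

Apply the last bound of Corollary 1 for each fixed $x_3$ and $k_3$ to obtain

$$\sum_{\ell,k}|s^0_{j,\ell,k}|\le C2^j\int|g(x_3)|\sum_{k_3}2^{-j/2}\langle4^jx_3-k_3\rangle^{-2}\,dx_3\le C2^{j/2}.$$

Only scales with $2^{5j/2}\le C/\epsilon$ can contain an entry larger than $\epsilon$. The number of such entries is therefore at most

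$$C\epsilon^{-1}\sum_{j:\ 2^{5j/2}\le C/\epsilon}2^{j/2}\le C\epsilon^{-6/5}.$$

**The remaining part.** Since $m_\ell^1$ vanishes for $|\eta_3|\le\frac1{32}$, we can write $m_\ell^1=(2\pi i\eta_3)^2\tilde m_\ell$. By (3), $\tilde m_\ell$ satisfies the hypothesis of Lemma 2 after division by a fixed constant. Integrating by parts twice in $x_3$ and applying that lemma gives

$$\|(s^1_{j,\ell,k})_k\|_{\ell^{6/5}}\le C2^{-4j}\,2^{5j/2}\,\|\partial_3^2f\|_1\le C2^{-3j/2}.$$

Hence $\sum_{j,\ell,k}|s^1_{j,\ell,k}|^{6/5}\le C\sum_j2^j2^{-9j/5}\le C$. So at most $C\epsilon^{-6/5}$ of these entries exceed $\epsilon$, which proves the upper bounds.

Finally, let $f$ be the function in Theorem 2. That theorem gives the lower bound for the error. Combining it with (7) and the upper bound just proved, we have for every integer $A\ge1$

$$cN^{-2/3}\le\sum_{n>N}|s(f)|_{(n)}^2\le AN\,|s(f)|_{(N)}^2+C(AN)^{-2/3}.$$

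Fixing $A$ large enough gives $|s(f)|_{(N)}\ge c'N^{-5/6}$. $\square$
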